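\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf Making a heavy-tailed sample Gaussian:\\ a minimax study in total variation}\\[12pt]
{\small\it Claude. Autonomous unpublished manuscript}
\end{center}

{\small\noindent
{\sc Abstract:}
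We ask how accurately $n$ independent observations from an unknown distribution on $\R^d$ can be turned into $k$ Gaussian observations with the same mean and identity covariance. The distribution is only assumed to have, in each direction, a variance at most $1$ and a central absolute moment of order $q\ge2$ at most $\kappa$, where $\kappa\ge1$. For $1\le k\le(1-\delta)n$, we prove that the minimax error in total variation is of order
$$\min\bigl\{1,\ k\sqrt d/n,\ \kappa\,d^{(q-1)/2}k^{q/2}/n^{q-1}\bigr\},$$
up to constants depending only on $q$ and $\delta$. It is attained by a randomized mean estimator computable in polynomial time. Under a fixed fourth moment bound, any fixed proportion $1-\delta$ of the sample can thus be made Gaussian if and only if $n/d^{3/2}\to\infty$. Every procedure designed for Gaussian data can then be used on the heavy-tailed sample. When the covariance is unknown and invertible and the kurtosis is at most $\kappa$ in every direction, we obtain an observable Gaussian pivot with error $O(\kappa d^{3/2}/n)$ on all Borel sets, at the cost of a fixed factor $1+\delta$ in variance. This order is optimal for $\kappa\ge10$.}

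\section{Introduction}

Catoni \cite{Cat12} showed that the mean of a real random variable with bounded variance can be estimated with deviations close to those of a Gaussian sample mean, although the empirical mean has much larger ones. He observed that, in this minimax sense, a model defined by a variance or kurtosis bound is hardly more difficult than the Gaussian model it contains. The observation has since been confirmed for one criterion after another: on the line \cite{DLLO16,LV21,vPZ26}, for the Euclidean norm \cite{LM19,Hop20,GHP24}, and for $\ell_p$ norms when the sample is large enough \cite{ACHLZ26}.

We study the statement that would cover all criteria at once. Is there an estimator whose \emph{distribution} is that of a Gaussian sample mean, whatever the sample distribution? If so, how many observations are lost, and how large can the dimension be?

Let $Y_1,\dots,Y_n$ be independent copies of a vector $Y\in\R^d$ with distribution $P$ and mean $m$. For real numbers $q\ge2$ and $\kappa\ge1$, consider the model
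\begin{equation}\label{model}
\cB_{q,\kappa}=\bigl\{P:\ \E\ip{u}{Y-m}^2\le1,\ \ \E|\ip{u}{Y-m}|^q\le\kappa\ \text{ whenever }\nm u=1\bigr\}.
\end{equation}
The models $\cB_{2,1}$ and $\cB_{4,\kappa}$ play in dimension $d$ the roles of the two models of \cite{Cat12}. For real $k\ge1$, put $G_m=\N(m,I/k)$ and
$$
\cD=\inf_{\wh\theta}\ \sup_{P\in\cB_{q,\kappa}}\TV\bigl(\Law(\wh\theta),G_m\bigr).
$$
Here $\TV$ is the largest difference between the probabilities of a Borel set. The infimum is over randomized estimators, as it has to be, since the sample may be discrete. When $k$ is an integer, sufficiency shows that drawing from $G_m$ is equivalent to drawing $k$ independent observations from $\N(m,I)$. Thus $\cD$ is Le Cam's deficiency \cite{LeCam86} of the heavy-tailed sample with respect to a Gaussian sample of size $k$.

Our main result is that, for $\delta\in(0,1)$ and $1\le k\le(1-\delta)n$,
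\begin{equation}\label{main}
\cD\asymp\min\{1,\Delta_{2,1},\Delta_{q,\kappa}\},\qquad\text{where}\quad
\Delta_{q,\kappa}=\frac{\kappa\,d^{(q-1)/2}\,k^{q/2}}{n^{q-1}}.
\end{equation}
The two implied constants depend only on $q$ and $\delta$. No relation between $n$, $d$ and $\kappa$ is assumed.

With a covariance bound alone, \eqref{main} says that the sample can be turned into $o(n/\sqrt d)$ Gaussian observations with vanishing error, and no more. With a fixed bound on a moment of order $q>2$, it can be turned into $(1-\delta)n$ of them exactly when
$$n\gg d^{(q-1)/(q-2)}.$$
For $q=4$, the threshold is $d^{3/2}$ and the error above it is of order $\kappa d^{3/2}/n$. Even on the line, this is smaller than the error $n^{-1/2}$ of the central limit theorem.

Above the threshold, a single preprocessing step makes the whole theory of the Gaussian shift model available. A test, a shrinkage estimator, a selection rule or a confidence region can be applied to the output without modification. The probability of every event is then the Gaussian one up to a vanishing error, and a polynomial-time procedure remains polynomial. In particular, the coordinates of the output behave as independent variables, however dependent those of $Y$ are.

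We prove two further results, which answer the two practical concerns of \cite{Cat12}. The first deals with high confidence levels. On all events of Gaussian probability at least $\epsilon$, the \emph{relative} error of an estimator tuned to $\epsilon$ is $O(\Delta_{q,\kappa}\log(\epsilon^{-1})^{q/2})$, provided that this quantity and $\sqrt d\log(\epsilon^{-1})/n$ are small. The second deals with observable confidence regions. Under a kurtosis bound and for an invertible covariance, the covariance bound can be replaced by an estimate, with the same threshold $d^{3/2}$ and almost no loss of efficiency in any direction.

The lower bound in \eqref{main} concerns the reproduction of the whole Gaussian distribution. It does not prevent a particular problem, such as estimation in Euclidean norm, from being solved at the Gaussian rate below the threshold.

Our question differs from the one answered by high-dimensional central limit theorems. These describe the empirical mean, on a restricted family of sets. For convex sets and bounded kurtosis, the bound of Bentkus \cite{Ben03} requires $n\gg d^{7/2}$, and that of Fang and Koike \cite{FK24} requires $n\gg d^{5/2}$ up to logarithms. Moreover, the approximating distribution depends on the unknown covariance. It cannot be estimated in total variation unless $n\gg d^2$, even from Gaussian data \cite{DMR20}. We pass below $d^2$, when $q>3$, because the covariance only has to be cancelled on average.

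The question also differs from those usually treated in the comparison of experiments \cite{Nus96,Car02} and in reductions between statistical models \cite{BBH18,LBP24}. There the distribution of an observation is determined by the parameter, whereas here it is arbitrary subject to \eqref{model}. Cai and Zhou \cite{CZ09} obtain Gaussian approximations for heavy-tailed regression through local medians, which estimate a location parameter other than the mean in general.

Several ingredients of our construction are borrowed. Reducing an injected Gaussian noise by an estimated covariance is a device of stochastic gradient sampling \cite{VZT16}. Random weights with prescribed moments come from the wild bootstrap \cite{Mam93}. Interpolating with a Gaussian variable that carries the remaining variance is a classical form of Lindeberg's method for martingales \cite{Bol82}. The pruning rule of Section \ref{sec:adapt} is due to Dunagan and Vempala \cite{DV04}.

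\section{Some estimators with a nearly Gaussian distribution}\label{sec:est}

The influence function of \cite{Cat12} satisfies $\exp[\psi(t)]\le1+t+t^2/2$. As a result, an exponential moment is \emph{bounded} in terms of the mean and the variance alone. We want an exponential moment to be \emph{determined} by the mean alone, and we use random weights for this purpose.

Fix $q\ge2$ and $\delta\in(0,1)$, and put $\alpha=\delta/20$ and $r=\lceil q\rceil$.

\begin{lemma}\label{weights}
There is a random pair $(\xi,w)\in\R\times(0,\infty)$, taking finitely many values and with a distribution depending only on $q$ and $\delta$, such that $\E w\le1+\alpha$ and
\begin{equation}\label{phi}
\varphi(t):=\E\exp\bigl(t\xi-wt^2/2\bigr)=1+t+\sum_{j\ge r}\varphi_j\frac{t^j}{j!}.
\end{equation}
Moreover $|\varphi_j|\le B^j\sqrt{j!}$ for some $B=B(q,\delta)\ge1$.
\end{lemma}

\begin{proof}
Let $H_j$ be the Hermite polynomials, defined by $e^{tx-t^2/2}=\sum_jH_j(x)t^j/j!$. Take $s\ge1$ and $\pi=\alpha/s^2$. With probability $1-\pi$, let $(\xi,w)=(1,1)$. Otherwise let $(\xi,w)=(s\zeta,s^2)$, for a variable $\zeta$ to be chosen. Then $\E w\le1+\alpha$, and \eqref{phi} holds provided that $\E H_j(\zeta)=e_j$ for $1\le j<r$, where
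$$e_1=1/s,\qquad e_j=-(1-\pi)H_j(1)s^{2-j}/\alpha\quad(2\le j<r).$$
Since $H_2(1)=0$, all these numbers tend to zero as $s\to\infty$.

Let $(x_i,g_i)_{i\le r}$ be the nodes and the positive weights of the Gauss quadrature for $\N(0,1)$, which is exact up to degree $2r-1$. Give $x_i$ the mass $g_i[1+\sum_{j=1}^{r-1}e_jH_j(x_i)/j!]$. For $s$ large these masses are positive. By orthogonality, they define a probability distribution for $\zeta$ with the required moments.

Finally, $\varphi_j=\E(\xi+\mathrm i\sqrt w\,Z)^j$ for an independent standard normal $Z$. The bound on $\varphi_j$ follows from $\E|Z|^j\le j^{j/2}\le e^{j/2}\sqrt{j!}$.
\end{proof}

When $q\le3$, one can simply take $\xi=w=1$. When $q\le4$, one can take $w=1+\alpha$ and a two-valued $\xi$ with mean $1$, variance $\alpha$ and third central moment $2$.

Let $\bar w\ge1$ be an upper bound for $w$. Given $\epsilon\in(0,e^{-1}]$, put
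$$
L=\log(\epsilon^{-1}),\qquad\lambda=(1-4\alpha)n,\qquad
R^2=\frac1L\min\Bigl\{\frac\alpha{8B^2},\frac\alpha{4q\bar w}\Bigr\}.
$$
The estimator is built in three steps.

\begin{enumerate}
\item From the beginning of the sample, form $M=\lceil2q+4L\rceil$ consecutive blocks of size $\lfloor\alpha n/M\rfloor$. Around each block mean, consider the smallest closed ball containing more than half of the block means. Let $\theta_0$ be the block mean whose ball has the least radius.
\item For each remaining observation, compute $\sqrt k\,(Y_i-\theta_0)/\lambda$. Discard the vectors of norm larger than $R$, and call the others $a_1,a_2,\dots$
\item Draw independently a Poisson variable $N$ with mean $\lambda$, copies $(\xi_j,w_j)$ of the weights, and $Z\sim\N(0,I)$. Put
\begin{equation}\label{est}
b=\sum_{j=1}^N\xi_ja_j,\qquad A=\sum_{j=1}^Nw_ja_ja_j^\top,\qquad
\wh\theta=\theta_0+\frac{b+(I-A)^{1/2}Z}{\sqrt k}.
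\end{equation}
\end{enumerate}
If the blocks are empty, if fewer than $N$ vectors are retained, or if $I-A$ is not positive semidefinite, we set $\wh\theta=0$. The estimator does not depend on $\kappa$. Its cost is $O(nd^2+M^2d)$ arithmetic operations and one matrix square root.

Here is the reason for this definition. If the exceptional cases are ignored, the Laplace transform of $\sqrt k(\wh\theta-\theta_0)$ given $\theta_0$ is
$$u\mapsto\exp\Bigl\{\nm u^2/2+\lambda\,\E\bigl[\varphi(\ip u{a_1})-1\bigr]\Bigr\}.$$
By \eqref{phi}, the moments of $a_1$ of orders $2$ to $r-1$ do not appear in this expression. The following theorem turns this remark into a bound. It is proved in Section \ref{pf:upper}.

\begin{thm}\label{upper}
There are positive constants $c$ and $C$, depending only on $q$ and $\delta$, with the following property. Assume that $1\le k\le(1-\delta)n$ and
\begin{equation}\label{cond}
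\tau:=\Delta_{q,\kappa}L^{q/2}\le c,\qquad L\sqrt d\le cn.
\end{equation}
Then for any $P\in\cB_{q,\kappa}$ and any Borel set $E\subset\R^d$,
\begin{equation}\label{relative}
\bigl|\P(\wh\theta\in E)-G_m(E)\bigr|\le C\tau\,\bigl[G_m(E)+\epsilon\bigr].
\end{equation}
\end{thm}

\begin{cor}\label{tv}
Take $\epsilon=e^{-1}$. For any $1\le k\le(1-\delta)n$ and any $P\in\cB_{q,\kappa}$,
$$\TV\bigl(\Law(\wh\theta),G_m\bigr)\le C(q,\delta)\,\Delta_{q,\kappa}.$$
Consequently, the upper bound in \eqref{main} holds.
\end{cor}

\begin{proof}
Since $(\sqrt d/n)^{q-1}\le\Delta_{q,\kappa}$, both conditions \eqref{cond} hold when $\Delta_{q,\kappa}$ is small enough. Otherwise the bound is trivial. For the last assertion, apply the result also to the larger model $\cB_{2,1}$.
\end{proof}

To spell out the consequence for decisions, consider any set of possible means and any measurable loss with values in $[0,1]$, depending on the mean and on an action. Let $\mathcal R_n$ be the minimax risk for $n$ observations from $\cB_{q,\kappa}$, and let $\mathcal R^G_k$ be the minimax risk for one observation from $G_m$. Integrating \eqref{relative} over the level sets of the loss of a Gaussian procedure gives, under the assumptions of Theorem \ref{upper},
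$$\mathcal R_n\le(1+C\tau)\,\mathcal R^G_k+C\tau\epsilon.$$
On the other hand, $\mathcal R_n\ge\mathcal R_n^G$ as soon as $\kappa$ is large enough for the model to contain $\N(m,I)$.

\section{An observable pivot when the covariance is unknown}\label{sec:adapt}

So far the output has covariance $I/k$, which is wasteful in the directions where $Y$ has a small variance. Let now $\mathcal K_\kappa$ be the set of distributions with an arbitrary invertible covariance $\Sigma$ such that
$$\E\ip u{Y-m}^4\le\kappa\,\ip u{\Sigma u}^2,\qquad u\in\R^d.$$
For a pair of randomized estimators $(\wh\theta,\wh\Sigma)$, with $\wh\Sigma$ positive definite, put $W=\sqrt n\,\wh\Sigma^{-1/2}(\wh\theta-m)$ and
$$
e_\delta(P)=\TV\Bigl(\Law(\wh\Sigma,W),\ \Law(\wh\Sigma)\otimes\N(0,I)\Bigr)
+1-\P\bigl(\Sigma\preceq\wh\Sigma\preceq(1+\delta)\Sigma\bigr).
$$
When $e_\delta(P)$ is small, we may act as if $\wh\theta$ were Gaussian with the \emph{known} covariance $\wh\Sigma/n$. Confidence regions of any shape, possibly depending on $\wh\Sigma$, then have their nominal coverage up to $e_\delta(P)$.

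\begin{thm}\label{pivot}
For any $\delta\in(0,1)$, there is a pair $(\wh\theta,\wh\Sigma)$, computable in polynomial time and independent of $\kappa$, such that
$$\sup_{P\in\mathcal K_\kappa}e_\delta(P)\le C(\delta)\,\frac{\kappa d^{3/2}}n.$$
\end{thm}

The construction is as follows. Put $\eta=\delta/100$, $n_1=\lfloor\eta n\rfloor$ and
$$X_i=\frac{Y_{2i-1}-Y_{2i}}{\sqrt{2n_1}}\quad(i\le n_1),\qquad S_J=\sum_{i\in J}X_iX_i^\top.$$
Start from $J=\{1,\dots,n_1\}$. As long as some $i\in J$ satisfies $\ip{X_i}{S_J^{-1}X_i}>2\eta$, remove the first such index. At the end, put $\Gamma=S_J/(1-3\eta)$. If a singular matrix is met, put $\Gamma=I$ instead.

Then apply the estimator of Corollary \ref{tv} to the vectors $\Gamma^{-1/2}Y_i$, $i>2n_1$, with $q=4$, with $\eta$ in place of $\delta$, and with $k=(1-\eta)(n-2n_1)$. Multiply its output by $\Gamma^{1/2}$ to get $\wh\theta$, and put $\wh\Sigma=n\Gamma/k$. This pair is analysed in Section \ref{pf:pivot}.

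\section{Lower bounds}

\subsection{Lower bound for the error in total variation}

\begin{thm}\label{lower}
For any $q\ge2$, there is $c(q)>0$ such that for any $d\ge1$, $\kappa\ge1$ and $1\le k\le n$,
$$\cD\ge c(q)\min\{1,\Delta_{2,1},\Delta_{q,\kappa}\}.$$
\end{thm}

Together with Corollary \ref{tv}, this proves \eqref{main}.

The obstruction comes from observations whose norm is a large multiple of $n/\sqrt k$. They carry a part of the mean, so the estimator has to move in their direction. But this move is too large to be hidden by removing Gaussian noise, and it reveals the subspace from which they were drawn. The proof, in Section \ref{pf:lower}, shows that every estimator faces this conflict.

\subsection{Lower bound for observable pivots}

\begin{cor}\label{lowerpivot}
There is an absolute constant $c>0$ such that for $\kappa\ge10$, $n\ge4$ and $\delta\in(0,1)$, any pair $(\wh\theta,\wh\Sigma)$ satisfies
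$$\sup_{P\in\mathcal K_\kappa}e_\delta(P)\ge c\min\{1,\kappa d^{3/2}/n\}.$$
\end{cor}

\begin{proof}
Take a sample from $\cB_{4,\kappa-9}$ and add an independent $\N(0,I)$ vector to each observation. The new distribution has the same mean, a covariance between $I$ and $2I$, and directional fourth central moments at most $(\kappa-9)+6+3$. It therefore belongs to $\mathcal K_\kappa$.

Compute $(\wh\theta,\wh\Sigma)$ from the new sample. When $\wh\Sigma\preceq4I$, add to $\wh\theta$ a centered Gaussian vector with covariance $(4I-\wh\Sigma)/n$. The distribution of the result is within $\sup e_\delta$ of $\N(m,4I/n)$. Theorem \ref{lower} with $k=n/4$ concludes the proof.
\end{proof}

\subsection{Lower bound depending on the confidence level}

On the line, the power of $L$ in Theorem \ref{upper} cannot be improved either.

\begin{prop}\label{lowerdev}
Let $d=1$, $1\le k\le n$ and $L=\log(\epsilon^{-1})\ge2$. Assume that an estimator satisfies $|\P(\wh\theta\in E)-G_m(E)|\le\rho\,[G_m(E)+\epsilon]$ for all $P\in\cB_{q,\kappa}$ and all half-lines $E$. Then
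$$\rho\ge c(q)\min\{1,\ \Delta_{2,1}L,\ \Delta_{q,\kappa}L^{q/2}\}.$$
\end{prop}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. Define $z$ by $\Phi(-z)=\epsilon$, so that $z^2\asymp L$, and put
$$E=(-\infty,-z/\sqrt k\,],\qquad s=\frac{4n}{z\sqrt k},\qquad p=\min\Bigl\{\frac1{s^2},\frac\kappa{(2s)^q},\frac1{4n}\Bigr\}.$$
Let $P_0$ be the point mass at $0$, and let $P_1$ give mass $p$ to $s$ and mass $1-p$ to $0$. Both belong to the model.

Under $P_0$, we have $\P(\wh\theta\in E)\ge(1-2\rho)\epsilon$. Under $P_1$, the whole sample is zero with probability at least $1-np$, so that $\P(\wh\theta\in E)\ge(1-np-2\rho)\epsilon$. On the other hand, the inequality $\Phi(-z-t)\le e^{-zt}\Phi(-z)$, valid for $t\ge0$, gives $G_{ps}(E)\le e^{-4np}\epsilon$. Hence
$$4\rho\ge1-e^{-4np}-np\ge np,$$
and $np$ has the announced order.
\end{proof}

For instance, take $d=1$, a fixed fourth moment bound and $k=(1-\delta)n$. Gaussian probabilities can then be reproduced with vanishing relative error down to the level $\epsilon$ if and only if $\log(\epsilon^{-1})=o(\sqrt n)$.

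\section{Proofs}

We use two published inequalities. The first is Gaussian hypercontractivity \cite[Theorem 5.10]{Jan97}: if $f$ belongs to the Wiener chaos of order $j$ and $p\ge2$, then
\begin{equation}\label{hyper}
\nm f_p\le(p-1)^{j/2}\nm f_2.
\end{equation}
The second is the matrix Bennett inequality \cite[Theorem 6.1]{Tro12}. Let $W_j$ be independent centered symmetric $d\times d$ matrices with $\lambda_{\max}(W_j)\le\ell$ and $\nm{\sum_j\E W_j^2}\le v$. Then, for $t>0$,
\begin{equation}\label{bennett}
\P\Bigl[\lambda_{\max}\Bigl(\sum_jW_j\Bigr)\ge t\Bigr]\le d\,\Bigl(\frac{ev}{\ell t}\Bigr)^{t/\ell}.
\end{equation}
We have weakened the usual form by means of $(1+x)\log(1+x)-x\ge x\log(x/e)$. Matrix norms are operator norms.

\subsection{Proof of Theorem \ref{upper}}\label{pf:upper}

The letter $C$ denotes constants depending only on $q$ and $\delta$. The constant $c$ of \eqref{cond} is chosen last, small enough for the finitely many requirements below. Put
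$$h=\frac{dk}{n^2},\qquad\sigma=\frac{\kappa^{1/q}\sqrt k}\lambda,\qquad X=\frac{\sqrt k}\lambda(Y-m).$$
Since $\tau=\kappa\sqrt{kL}\,(hL)^{(q-1)/2}$, we have
\begin{equation}\label{scales}
hL\le\tau^{2/(q-1)},\qquad n\sigma^qd^{(q-1)/2}R^{-q}\le C\tau.
\end{equation}
For any unit vector $u$, we have $\E|\ip uX|^q\le\sigma^q$. Minkowski's inequality applied to the squared coordinates gives $\E\nm X^q\le\sigma^qd^{q/2}$. By H\"older's inequality,
\begin{equation}\label{mixed}
\E\bigl[|\ip uX|^{i}\nm X^{q-i}\bigr]\le\sigma^qd^{(q-i)/2},\qquad i=0,1,2.
\end{equation}

\paragraph{The preliminary estimate.}
Put $\rho^2=\min\{\sqrt d,\ \alpha^2\lambda^2/(nk\bar w)\}$ and $x=L\max\{\sqrt d/n,h\}$. By \eqref{cond} and \eqref{scales}, $x$ is as small as we wish, and the blocks have size at least $\alpha n/(2M)$. By Chebyshev's inequality, each block mean is farther than $\rho/3$ from $m$ with probability at most $Cx$.

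Suppose that more than half of the block means are within $\rho/3$ of $m$. Then the ball around $\theta_0$ has radius at most $2\rho/3$ and contains one of them, so that $\nm{\theta_0-m}\le\rho$. Therefore
$$\P\bigl(\nm{\theta_0-m}>\rho\bigr)\le(4Cx)^{M/2}\le C'x^{q-1}e^{-2L}\le C''\tau\epsilon.$$
In the last step we used $x\le\sqrt L\sqrt{hL}$, which gives $x^{q-1}\le L^{(q-1)/2}\tau$.

From now on we condition on the blocks and assume that $\nm{\theta_0-m}\le\rho$. The vector $\mu=\sqrt k(m-\theta_0)/\lambda$ then satisfies
\begin{equation}\label{mu}
\nm\mu\le\sigma d^{1/4},\qquad\nm\mu\le\frac\alpha{\sqrt{n\bar w}}\le\frac R2,
\end{equation}
where the last inequality follows from $L\le cn$.

\paragraph{The retained vectors.}
An observation is discarded when $\nm{X+\mu}>R$, which implies $\nm X>R/2$. This has probability at most
$$(2\sigma\sqrt d/R)^q\le C\tau\sqrt d/n\le\alpha.$$
Extend the sample to an infinite one. The retained vectors $a_j$ are then independent copies of a vector $a$ distributed as $X+\mu$ given $\nm{X+\mu}\le R$.

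By Chernoff's bounds, outside an event of probability at most $2e^{-n/C}$, we have $N\le(1-3\alpha)n$ and the actual sample contains at least $(1-3\alpha)n$ retained vectors. This probability is at most $C\tau\epsilon$, because $L\le cn$ and $\tau\ge n^{1-q}$. We may therefore work with the infinite sequence.

Since $\E X=0$, inequality \eqref{mixed} gives
\begin{equation}\label{bias}
\nm{\E a-\mu}\le2\sup_{\nm u=1}\E\bigl[|\ip uX|;\nm X>R/2\bigr]\le2^qR^{1-q}\sigma^qd^{(q-1)/2}.
\end{equation}
Let primes denote independent copies. Conditioning on $X'$ shows that the $L^q$ norm of $\ip X{X'}$ is at most $\sigma^2\sqrt d$. By \eqref{mu}, that of $\ip{X+\mu}{X'+\mu}$ is at most $\sigma^2\sqrt d+2\sigma\nm\mu+\nm\mu^2\le4\sigma^2\sqrt d$. Since $q/4\le(q-1)/2$,
\begin{equation}\label{overlap}
\bigl(\E|\ip a{a'}|^q\bigr)^{1/2}\le2^{q+1}\sigma^qd^{(q-1)/2}.
\end{equation}

\paragraph{Some Gaussian noise is left.}
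We claim that
\begin{equation}\label{room}
\P\bigl(\nm A>1-\alpha\bigr)\le C\tau\epsilon.
\end{equation}
Consider $A^\circ=\sum_{j=1}^nw_j(a_j-\mu)(a_j-\mu)^\top$. Since $k\le(1-20\alpha)n$,
$$\nm{\E A^\circ}\le\frac{1+\alpha}{1-\alpha}\,\frac{nk}{\lambda^2}\le\frac{1-19\alpha}{1-9\alpha}\le1-10\alpha.$$
The summands of $A^\circ$ are positive semidefinite, with norm at most $\ell=4\bar wR^2$. Put $y=\nm X/(2R)$. In \eqref{bennett}, we can take the variance parameter $v$ such that
$$\frac v\ell=2\bar w\sup_{\nm u=1}n\,\E\bigl[y^2\ip uX^2;\,y\le1\bigr].$$
On $\{y\le1\}$ we have $y^2\le y^{2(q-2)/q}$. Also $n\E\ip uX^2\le nk/\lambda^2\le1$. H\"older's inequality, \eqref{mixed} and \eqref{scales} thus give
$$\frac v\ell\le2\bar w\sup_{\nm u=1}\Bigl(n\,\E\bigl[y^{q-2}\ip uX^2\bigr]\Bigr)^{2/q}\le C\Bigl(\frac\tau{\sqrt d}\Bigr)^{2/q}.$$
The choice of $R$ ensures that $\alpha/\ell\ge qL$. For $\tau$ small enough, \eqref{bennett} with $t=\alpha$ yields
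$$\P\bigl(\nm{A^\circ}>1-9\alpha\bigr)\le d\,\bigl(C\tau/\sqrt d\,\bigr)^{2L}\le(C\tau)^{2L}\le C\tau\epsilon.$$
Outside this event, if $N\le n$, the triangle inequality and \eqref{mu} give
$$\nm A^{1/2}\le\nm{A^\circ}^{1/2}+\sqrt{n\bar w}\,\nm\mu\le1-3\alpha.$$
This proves \eqref{room}.

\paragraph{The effect of one observation.}
Let $\gamma$ be the density of $\N(0,\alpha I)$. For a fixed vector $a$ with $\nm a\le R$, let $\gamma_a$ be the density of $\N(\xi a,\alpha I-waa^\top)$, averaged over $(\xi,w)$. It is well defined since $\bar wR^2\le\alpha/2$. Put
$$h_{j,a}(y)=\Bigl(\frac{\nm a}{\sqrt\alpha}\Bigr)^jH_j\Bigl(\frac{\ip ay}{\nm a\sqrt\alpha}\Bigr),\qquad j\ge1,$$
with $h_{j,0}=0$. This function belongs to the chaos of order $j$ of $L^2(\gamma)$, and
$$\int h_{j,a}h_{j,a'}\,\gamma=j!\,\alpha^{-j}\ip a{a'}^j,\qquad
\int e^{\ip uy}h_{j,a}(y)\gamma(y)\,dy=e^{\alpha\nm u^2/2}\ip ua^j.$$
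The Laplace transform of $\gamma_a$ is $e^{\alpha\nm u^2/2}\varphi(\ip ua)$. Therefore
$$\frac{\gamma_a}\gamma=1+h_{1,a}+\sum_{j\ge r}\frac{\varphi_j}{j!}h_{j,a}.$$
Indeed, the series converges in $L^2(\gamma)$ uniformly in $a$, since $BR/\sqrt\alpha<1$, and both sides have the same integral against each $e^{\ip uy}\gamma(y)$.

Now average over the random vector $a$, and define
\begin{equation}\label{defF}
F=\lambda\Bigl(\frac{\E\gamma_a}\gamma-1-h_{1,\mu}\Bigr)
=\lambda\Bigl(h_{1,\E a-\mu}+\sum_{j\ge r}\frac{\varphi_j}{j!}\E h_{j,a}\Bigr).
\end{equation}
It is essential to average before taking norms. This replaces $\nm a^2$ with the much smaller $\ip a{a'}$: for $j\ge r\ge q$,
$$\nm{\E h_{j,a}}_2^2=j!\,\alpha^{-j}\,\E\ip a{a'}^j\le j!\,\alpha^{-j}R^{2(j-q)}\,\E|\ip a{a'}|^q.$$
Apply \eqref{hyper} with $p=2L$, and note that $BR\sqrt{2L/\alpha}\le1/2$. We get
$$\nm F_{L^{2L}(\gamma)}\le\lambda\Bigl[\frac{\nm{\E a-\mu}}{2R}+R^{-q}\bigl(\E|\ip a{a'}|^q\bigr)^{1/2}\sum_{j\ge r}2^{-j}\Bigr].$$
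By \eqref{bias}, \eqref{overlap} and \eqref{scales}, this shows that
\begin{equation}\label{normF}
\nm F_{L^{2L}(\gamma)}\le\tau_1/e,\qquad\text{where }\tau_1=C\tau\le1.
\end{equation}
Since $|F|\le\tau_1+|F|^{2L}\tau_1^{1-2L}$, any measurable $f:\R^d\to[0,1]$ satisfies
\begin{equation}\label{onestep}
\Bigl|\int fF\gamma\Bigr|\le\tau_1\Bigl(\int f\gamma+\epsilon\Bigr).
\end{equation}

\paragraph{Interpolation.}
Write $N=N_1$, where $(N_s)_{s\ge0}$ is a Poisson process of rate $\lambda$. Let $b_s$ and $A_s$ be the sums in \eqref{est} taken up to $N_s$. Put $E'=\sqrt k(E-\theta_0)$ and
$$U(s,b,A)=\P\bigl[b+(1-s)\lambda\mu+(I-A)^{1/2}Z\in E'\bigr],$$
where $b$ and $A$ now stand for deterministic arguments. Since $\lambda\mu=\sqrt k(m-\theta_0)$, we have $U(0,0,0)=G_m(E)$.

Let $T$ be the first time when $\nm{A_s}>1-\alpha$. Up to and including this time, $I-A_s\succeq(\alpha/2)I$. On such arguments, $U$ is continuously differentiable in $s$, with a bounded derivative. Put $g(s)=\E\,U(s\wedge T,b_{s\wedge T},A_{s\wedge T})$. The compensation formula for Poisson jumps gives
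$$g(t)-g(0)=\int_0^t\E\bigl[\mathbf 1(s<T)\,\mathcal GU(s,b_s,A_s)\bigr]ds,$$
where
$$\mathcal GU(s,b,A)=\partial_sU(s,b,A)+\lambda\,\E\bigl[U(s,b+\xi a,A+waa^\top)-U(s,b,A)\bigr].$$
When $\nm A\le1-\alpha$, introduce
$$f(y)=\P\Bigl[y+b+(1-s)\lambda\mu+\bigl((1-\alpha)I-A\bigr)^{1/2}Z\in E'\Bigr].$$
Then
$$U=\int f\gamma,\qquad\partial_sU=-\lambda\int fh_{1,\mu}\gamma,\qquad
\E\,U(s,b+\xi a,A+waa^\top)=\int f\,\E\gamma_a.$$
Hence $\mathcal GU=\int fF\gamma$, and \eqref{onestep} shows that $|g'|\le\tau_1(g+\epsilon)$ almost everywhere. Integrating this inequality, we obtain
$$|g(1)-G_m(E)|\le(e^{\tau_1}-1)\bigl[G_m(E)+\epsilon\bigr].$$
Finally, $A_s$ is non-decreasing, so that $\{T>1\}=\{\nm{A_1}\le1-\alpha\}$. On this event, $U(1,b_1,A_1)$ is the conditional probability that $\wh\theta\in E$. By \eqref{room}, $|g(1)-\P(\wh\theta\in E)|\le C\tau\epsilon$. Adding the probabilities of the two events excluded at the beginning proves \eqref{relative}. \qed

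\subsection{Proof of Theorem \ref{pivot}}\label{pf:pivot}

We may assume that $\kappa d^{3/2}/n$ is less than a small constant depending on $\delta$. The pruning rule is invariant under invertible linear maps, so we can study it with $\Sigma=I$.

For unit vectors $u$, we have $n_1^2\,\E\ip u{X_i}^4\le(\kappa+3)/2\le2\kappa$. By the Cauchy--Schwarz inequality,
$$n_1\bigl\lVert\E\bigl[\nm{X_1}^2X_1X_1^\top\bigr]\bigr\rVert\le v:=2\kappa d/n_1\le\eta^2.$$
For $t>0$, let $S(t)$ be the sum of the matrices $X_iX_i^\top$ for which $\nm{X_i}^2\le t$. Then $(1-v/t)I\preceq\E S(t)\preceq I$. Inequality \eqref{bennett}, applied with both signs, gives
$$\P\bigl(\nm{S(t)-\E S(t)}\ge2t\bigr)\le2d\Bigl(\frac{ev}{2t^2}\Bigr)^2.$$
Sum this over $t=2^j\eta$, $j\ge0$. Outside an event of probability at most $C(\delta)\kappa^2d^3/n^2$, we have
$$S(\eta)\succeq(1-3\eta)I,\qquad S(2^j\eta)\preceq(1+2^{j+1}\eta)I\quad\text{for all }j\ge0.$$

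Assume that these inequalities hold. By induction, no index with $\nm{X_i}^2\le\eta$ is ever removed. Indeed, as long as all of them are in $J$, each satisfies $\ip{X_i}{S_J^{-1}X_i}\le\eta/(1-3\eta)\le2\eta$. Thus $S_J\succeq(1-3\eta)I$ throughout.

For the final set $J$, let $t=2^j\eta$ be the smallest level such that $\nm{X_i}^2\le t$ for all $i\in J$. Then $S_J\preceq(1+2t)I$. If $j>0$, some $i\in J$ has $\nm{X_i}^2>t/2$. Since it was not removed,
$$\frac t{2(1+2t)}\le2\eta,$$
which forces $t\le8\eta$. In all cases $S_J\preceq(1+16\eta)I$.

Returning to a general $\Sigma$, we have shown that, with the stated probability,
$$\Sigma\preceq\Gamma\preceq\wh\Sigma\preceq\frac{1+16\eta}{(1-3\eta)(1-2\eta)(1-\eta)}\,\Sigma\preceq(1+\delta)\Sigma.$$
Given such a $\Gamma$, the vectors $\Gamma^{-1/2}Y_i$, $i>2n_1$, form a sample from $\cB_{4,\kappa}$. Since $W=\sqrt k\,\Gamma^{-1/2}(\wh\theta-m)$, Corollary \ref{tv} shows that the conditional distribution of $W$ is within $C(\delta)\kappa d^{3/2}/n$ of $\N(0,I)$. Integrating over $\Gamma$ ends the proof. \qed

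\subsection{Proof of Theorem \ref{lower}}\label{pf:lower}

In this proof, $c$ and $C$ denote positive absolute constants.

The quantity $\cD$ is non-decreasing in $d$, since we can embed the sample in a larger space and project the output. Replacing $d$ with the largest odd integer not exceeding $\min\{d,n^2/k\}$ changes the announced bound at most by a factor depending on $q$. We therefore assume that $d$ is odd and that $dk\le n^2$.

\paragraph{A hidden subspace.}
Put $D=d+1=2\nu$ and write $\R^D=\R^d\oplus\R e_0$. Let $V$ be a uniformly distributed subspace of $\R^D$ of dimension $\nu$, and let $\Pi$ be the orthogonal projection on $V$. Given $V$, draw $g\sim\N(0,\Pi)$, and let $X$ be the projection on $\R^d$ of $\operatorname{sign}(\ip g{e_0})\,g$. The mean $x_V$ of $X$ is the projection on $\R^d$ of $\sqrt{2/\pi}\,\Pi e_0/\nm{\Pi e_0}$. Thus
$$\nm{x_V}^2=\frac2\pi\bigl(1-\nm{\Pi e_0}^2\bigr)\le1,\qquad\E\nm{x_V}\ge\frac1{\sqrt{2\pi}}.$$

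Let $P_V$ be the distribution of a vector equal to $sX$ with probability $p$ and to $0$ otherwise. Its directional variances are at most $ps^2$. Its directional central moments of order $q$ are at most $C_qps^q$, where $C_q=2^q\E|\N(0,1)|^q$. For absolute constants $K\ge1$ and $t_0\le1$ to be chosen later, put
$$s=\frac{Kn}{\sqrt{dk}}\ge1,\qquad p=\min\Bigl\{\frac1{s^2},\ \frac\kappa{C_qs^q},\ \frac{t_0}{s\sqrt k}\Bigr\}.$$
Then $P_V\in\cB_{q,\kappa}$. Its mean satisfies $\sqrt k\,m=t\,x_V$, where
\begin{equation}\label{deft}
t=ps\sqrt k=\frac{Knp}{\sqrt d}=\min\Bigl\{\frac{\Delta_{2,1}}K,\ \frac{\Delta_{q,\kappa}}{C_qK^{q-1}},\ t_0\Bigr\}.
\end{equation}

Consider any estimator whose error in total variation is at most $\rho$ on the whole model. It is enough to prove that $\rho\ge ct$. Let $y=\wh\theta/\nm{\wh\theta}$, or a fixed unit vector of $\R^d$ if $\wh\theta=0$. We will compare the two events
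$$E_1=\bigl\{\ip y{\Pi e_0}>0\bigr\},\qquad E_2=\bigl\{\ip y{\Pi y}>1/2\bigr\}.$$

\paragraph{What a Gaussian output would do.}
Suppose that, given $V$, the vector $\sqrt k\,\wh\theta$ had distribution $\N(tx_V,I)$. Up to a null set, $E_1$ is the event $\ip{\wh\theta}{x_V}>0$. Its probability would be $\E\,\Phi(t\nm{x_V})\ge1/2+ct$.

The density of $\N(tx_V,I)$ with respect to $\N(0,I)$ differs from $z\mapsto1+t\ip{x_V}z$ by at most $t^2$ in $L^2$ norm. The event $E_2$ is symmetric in $\wh\theta$, so the linear term does not contribute to it. For $t=0$, its probability averaged over $V$ is $1/2$. Its probability would therefore be at most $1/2+t^2$.

For the actual estimator, it follows that
\begin{equation}\label{target}
\P(E_1)\ge\tfrac12+ct-\rho,\qquad\P(E_2)\le\tfrac12+t^2+\rho.
\end{equation}

\paragraph{What any output must do.}
Let $N$ be the number of observations drawn as $sX$. It is independent of $V$ and has mean $np$. Let $\cF$ be generated by the indices of these observations, the corresponding vectors $g_1,\dots,g_N$, and the randomization of the estimator. Then $y$ is $\cF$-measurable.

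Let $S$ be the span of $g_1,\dots,g_N$, with orthogonal projection $\Pi_S$, and put
$$\omega=\nm{\Pi_Sy}^2,\qquad\omega_0=\nm{\Pi_Se_0}^2,\qquad\bar\omega=\min\{1,\sqrt D\,\omega\}.$$
By rotation invariance, $\E\omega_0\le np/D$.

\begin{lemma}\label{posterior}
Almost surely,
\begin{align}
\P(E_1\mid\cF)-\tfrac12&\le C\bigl(\bar\omega+\sqrt D\,\omega_0+N/\sqrt D\bigr),\label{post1}\\
\P(E_2\mid\cF)-\tfrac12&\ge c\,\bar\omega-CN/\sqrt D.\label{post2}
\end{align}
\end{lemma}

\begin{proof}
If $N=0$, then $\omega=0$ and both probabilities equal $1/2$ by symmetry. If $N\ge\sqrt D/10$, both inequalities hold for $C$ large enough. Assume therefore that $1\le N<\sqrt D/10$. Then $\nu>50$ and $\nu-N\ge\nu/2$.

The joint distribution of $(V,g_1,\dots,g_N)$ is invariant under the orthogonal group. Hence, given $\cF$, we have $V=S\oplus V'$, where $V'$ is a uniform subspace of $S^\perp$ of dimension $\nu-N$. Let $\Pi'$ be the projection on $V'$. For a unit vector $u\in S^\perp$, the variable $\nm{\Pi'u}^2$ is distributed as
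$$Q=\frac{\chi_1}{\chi_1+\chi_2},$$
where $\chi_1$ and $\chi_2$ are independent chi-square variables with $\nu-N$ and $\nu$ degrees of freedom.

To prove \eqref{post1}, we may assume that $\sqrt D\,\omega\le1$ and $\omega+\omega_0\le1/2$, since it is trivial otherwise. Let $y'$ and $e'$ be the projections of $y$ and $e_0$ on $S^\perp$. As $y\perp e_0$,
$$\beta:=\ip{\Pi_Sy}{\Pi_Se_0}=-\ip{y'}{e'},\qquad\beta^2\le\omega\omega_0.$$
Let $y''$ be the component of $y'$ orthogonal to $e'$. Then
$$\nm{e'}^2\nm{y''}^2=(1-\omega_0)(1-\omega)-\beta^2\ge1/2.$$
We can write $\Pi'e'=Qe'+\sqrt{Q(1-Q)}\,\nm{e'}\,\zeta$, where $\zeta$ is independent of $Q$ and uniform on the unit sphere of the orthogonal complement of $e'$ in $S^\perp$. Consequently
$$\ip y{\Pi e_0}=\beta(1-Q)+\sqrt{Q(1-Q)}\,\nm{e'}\,\ip{y''}\zeta.$$
A coordinate of $\zeta$ has a symmetric density bounded by $\sqrt D$. Hence
$$\P(E_1\mid\cF)-\frac12\le\sqrt{2D}\,|\beta|\,\Bigl(\E\frac{1-Q}Q\Bigr)^{1/2}.$$
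The last expectation equals $\nu/(\nu-N-2)\le3$, and $|\beta|\le(\omega+\omega_0)/2$. This proves \eqref{post1}.

For \eqref{post2}, note that $\ip y{\Pi y}$ is conditionally distributed as $\omega+(1-\omega)Q$. Thus
$$\P(E_2\mid\cF)=\P\bigl[\chi_1>(1-2\omega)\chi_2\bigr],$$
with $\omega$ and $N$ held fixed. The density of $\chi_1$ is bounded by $C/\sqrt D$. Adding to $\chi_1$ an independent chi-square variable with $N$ degrees of freedom therefore increases this probability by at most $CN/\sqrt D$.

This addition replaces $Q$ with a variable $Q_0$ of distribution $\mathrm{Beta}(\nu/2,\nu/2)$. The event $\{\omega+(1-\omega)Q_0>1/2\}$ contains $\{Q_0>(1-\omega)/2\}$. The density of $Q_0$ is symmetric about $1/2$, and is at least $c\sqrt D$ within distance $1/(2\sqrt D)$ of this point. The latter event thus has probability at least $1/2+c\bar\omega/2$, which proves \eqref{post2}.
\end{proof}

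Take expectations in Lemma \ref{posterior}. By \eqref{deft}, $np/\sqrt D\le t/K$. Eliminating $\E\bar\omega$ between the two inequalities gives
$$\P(E_1)-\tfrac12\le C\bigl[\P(E_2)-\tfrac12\bigr]+C't/K.$$
Together with \eqref{target}, this yields
$$ct\le(C+1)\rho+Ct^2+C't/K,$$
with constants independent of $K$ and $t_0$. Choosing $K$ large and $t_0$ small, we get $\rho\ge c't$. The theorem follows from \eqref{deft}. \qed

\section{Extension to dependent observations with a common mean}

The interpolation used above handles one observation at a time. It needs neither independence nor identical distributions.

\begin{prop}\label{mart}
Let $(Y_i)$ be adapted to a filtration $(\cF_i)$. Assume that, almost surely, the conditional distribution of each $Y_i$ given $\cF_{i-1}$ belongs to $\cB_{q,\kappa}$ and has the same non-random mean $m$. Then Theorem \ref{upper} and the first assertion of Corollary \ref{tv} hold for the same estimator.
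\end{prop}

\begin{proof}
Extend the sample by $Y_i=m$ for $i>n$. We go through the places where Section \ref{pf:upper} used independence.

Chebyshev's bound for a block mean holds conditionally on the preceding blocks. The bound for $\theta_0$ follows by successive conditioning and a union bound over the sets of bad blocks. Each later observation is retained with conditional probability at least $1-\alpha$, so Azuma's inequality controls the number of retained vectors.

Given the past at the time when $a_{j-1}$ is retained, the distribution of $a_j$ is a mixture of distributions of the kind studied in Section \ref{pf:upper}, all with the same $\mu$. The bounds on the mean and on the second moment of a summand of $A^\circ$ are preserved under mixing. We can therefore obtain \eqref{room} from the martingale version of \eqref{bennett}, in which $\sum_j\E W_j^2$ is replaced by the predictable quadratic variation \cite[Theorem 3.1]{Tro11}.

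The function $F$ of \eqref{defF} is affine in the distribution of $a$. By Minkowski's inequality, \eqref{normF} also holds for mixtures. Finally, the Poisson process and the weights are independent of the sample. The compensation formula thus remains valid when $\mathcal GU$ is computed with the conditional distribution of the next retained vector. The rest of the proof is unchanged.
\end{proof}

The conditional covariances may be random and need not converge. The output is then nearly Gaussian in situations where the empirical mean has no Gaussian limit, even in dimension one.

\section{Conclusion}

Formula \eqref{main} gives, up to constants, the accuracy with which a sample satisfying only moment bounds can replace a Gaussian sample with the same mean, of any size from $1$ to $(1-\delta)n$. The two models of \cite{Cat12} behave differently in this respect. A variance bound allows $o(n/\sqrt d)$ Gaussian observations to be extracted. A fixed kurtosis bound allows all but an arbitrarily small fixed proportion of the sample to be converted, without knowing the covariance, as soon as $n\gg d^{3/2}$. Neither order can be improved.

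Some questions remain. We have not optimized the constants or their dependence on $\delta$, and the upper bounds do not cover $k=n$. The dependence on the confidence level in Theorem \ref{upper} is shown to be optimal only in dimension one, and it may be improvable when $d$ is large.

\end{document}
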